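# Limits on Accelerating Proximal-Gradient Methods by Black-Box Auxiliary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone FISTA with variable acceleration (MFISTA-VA) lets an arbitrary procedure propose the next iterate, and turns the resulting decrease in cost into extra momentum. We determine how much such merging can gain in the worst case. The results concern deterministic methods, in sufficiently high dimension, that know the procedure only through its outputs and a guarantee on their cost.

Suppose the procedure multiplies the error of its input by at most $q<1$. Then no interleaving of $N$ gradient calls with $M$ procedure calls improves on running an optimal gradient method first and the procedure last. This is exact for smooth convex problems, and holds up to a factor $1+O(N^{-2})$ for composite ones. For fixed $q$, every method that alternates the two calls, as MFISTA-VA does, loses the entire factor $1/N^2$.

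Suppose instead that the procedure supplies points with prescribed error bounds. We find the exact minimax error for composite problems, for every $N$ and every sequence of bounds. Merging then gains at most a factor 2 over the better ingredient, and this factor is asymptotically attained.

**Keywords:** proximal-gradient methods; FISTA; auxiliary points; oracle complexity; lower bounds

## I. INTRODUCTION

Compressed sensing shortens magnetic resonance scans at the price of an iterative reconstruction. The reconstruction seeks a minimizer $x^*\in\mathbb C^n$ of

$$\Psi(x)=f(x)+\phi(x),\tag{1}$$

where $f,\phi:\mathbb C^n\to\mathbb R$ are convex and $\nabla f$ has Lipschitz constant $\mathcal L$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, write $\langle\cdot,\cdot\rangle$ for the real scalar product, and call $e(x)=\Psi(x)-\Psi(x^*)$ the error of $x$. Proximal-gradient methods are built from

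$$\operatorname{prox}_{\phi,L}(x)=\arg\min_z\Big\{\phi(z)+\tfrac L2\|z-x\|^2\Big\},\qquad P_L(y)=\operatorname{prox}_{\phi,L}\big(y-\tfrac1L\nabla f(y)\big).$$

Let $\|x_0-x^*\|\le R$. Beck and Teboulle [1, 2] showed that FISTA and its monotone version reach error $2\mathcal LR^2/(N+1)^2$ with $N$ gradients. Define

$$t_1=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \theta_N=\frac{1+\sqrt{1+8t_N^2}}2\sim\frac N{\sqrt2}.$$

For $\phi=0$, the optimized gradient method (OGM) of Kim and Fessler [3] guarantees $\mathcal LR^2/(2\theta_N^2)$, and Drori [4] proved this optimal. For general $\phi$, Jang, Das Gupta and Ryu [5] proved that their method OptISTA attains the optimal value

$$E_N=\frac{\mathcal LR^2}{2(\theta_N^2-1)}\le\frac{\mathcal LR^2}{(N+1)^2}.\tag{2}$$

Zibetti, Helou, Regatte and Herman [6] took another route. Their MFISTA-VA accepts at each iteration an auxiliary point produced by any procedure, and its error bound improves when that point has low cost. They propose this as a way to combine FISTA synergistically with other algorithms; see also [7]. The lower bounds of [4, 5] do not limit such combinations, since the procedure may use information other than gradients.

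Several exact results allow side information for smooth problems. Grimmer, Shu and Wang [8] condition on the values and gradients observed during a run, and [9] treats an arbitrary initial record of such data. Drori [10] treats initial conditions that weight distance, error and gradient norm. That work is closest to the special case of Section V in which the only auxiliary point is $x_0$.

Our contribution is to treat an outside procedure that keeps acting during the run, possibly on inputs chosen by the method. For a procedure that contracts the error, we show that interleaving cannot improve on post-processing, apart from a factor $1+O(N^{-2})$ in the composite case, and that it can be much worse. For a procedure with a known rate, we find the exact minimax error, which contains (2) as a special case.

Section II reviews MFISTA-VA and states the model. Section III constructs the worst-case functions. Sections IV and V analyze the two kinds of procedure. Section VI discusses the scope of the results, and Section VII summarizes them.

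## II. REVIEW OF MFISTA-VA AND THE MODEL

Iteration $k$ of MFISTA-VA computes $z_k=P_{L_k}(y_k)$, obtains an auxiliary point $\bar x_k$, and takes $x_k$ to be the best of $\bar x_k$, $z_k$ and $x_{k-1}$. Let $\delta_k=\Psi(z_k)-\Psi(x_k)$, and let $\zeta_k$ be the excess of the usual quadratic surrogate over $\Psi$ at $z_k$. The momentum is adjusted using

$$\eta_k=1+\frac{2(\zeta_k+\delta_k)}{L_k\|z_k-y_k\|^2}.$$

Under a positivity condition, and for nondecreasing $L_k/\eta_k$, [6, Theorem 5] gives

$$e(x_k)\le\frac{2L_k\|x_0-x^*\|^2}{\eta_k(k+1)^2}.\tag{3}$$

We ask what any use of the auxiliary points can guarantee.

A *method* is a deterministic algorithm that is given $x_0$, $\mathcal L$, $R$, the whole function $\phi$, and the guarantee of the procedure. It makes $N\ge1$ calls to $\nabla f$ and at most $J$ evaluations of $f$, at arbitrary points, and then outputs a point. Here $J$ is any finite number. Proximal steps and all other computations are free.

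The procedure has unrestricted access to $\Psi$ and to the past of the run. We consider two guarantees.

**Contracting procedure.** Given a point $x$, it returns $\bar x$ with

$$e(\bar x)\le q\,e(x),\qquad 0<q<1.\tag{4}$$

The method calls it $M$ times, and may choose the order of all calls adaptively. In MFISTA-VA, applying it to $z_k$ ensures $\delta_k\ge(1-q)e(z_k)$.

**Procedure with a known rate.** After $k$ gradient calls, $0\le k\le N$, the method receives $\bar x_k$ with

$$e(\bar x_k)\le\Delta_k,\qquad \Delta_k\in(0,\infty].\tag{5}$$

An infinite $\Delta_k$ means that nothing is promised at that time. In this model we put $M=0$.

All lower bounds assume $n\ge J+N+M+1$. The upper bounds hold in every dimension. Algorithms and proofs are written for $\mathcal L=1$ and $x_0=0$, which is achieved by translating and dividing $\Psi$ by $\mathcal L$.

## III. THE PROPOSED WORST-CASE FUNCTIONS

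We smooth a maximum of affine functions whose directions are revealed one at a time, in the tradition of [4, 11, 12]. The new difficulty is that a contracting procedure must improve every input, even the best point in the known subspace. It must therefore reveal a new direction. We split each gradient direction into orthogonal parts, so that the procedure reveals only one part and leaves a scaled copy of the remaining difficulty.

Partition $\{0,\dots,K\}$ into consecutive nonempty blocks numbered $0,\dots,N$, and let $k(i)$ be the block of $i$. Given $w_0>0$ and $\lambda_0,\dots,\lambda_N>1$, put $s_i=w_i/\lambda_{k(i)}$. Define $w_{i+1}$ and mutually orthogonal vectors $b_i$ by

$$\big(w_{i+1},\ \|b_i\|^2\big)=\begin{cases}(w_i-s_i,\ s_i),&\text{if $i$ ends its block},\\ (qw_i,\ (1-q)s_i),&\text{otherwise}.\end{cases}\tag{6}$$

Let $a_i$ be the sum of the $b_j$ with $j\ge i$ and $k(j)=k(i)$. Then $\langle a_i,a_j\rangle=s_{\max(i,j)}$ within a block, and vectors from different blocks are orthogonal. Set

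$$\ell_i(z)=w_i-\langle a_i,z\rangle,\qquad h=\max\{0,\ell_0,\dots,\ell_K\},$$

$$f(y)=\min_z\Big\{h(z)+\tfrac12\|z-y\|^2\Big\}.\tag{7}$$

As a Moreau envelope, $f$ is convex with a 1-Lipschitz gradient. The minimizer $z$ in (7) is characterized by $y-z\in\partial h(z)$, and $\nabla f(y)=y-z$. Finally, let

$$d_i=w_i-\tfrac12s_i,\qquad \hat z_i=\sum_{j<i}\lambda_{k(j)}b_j,\qquad z^*=\hat z_{K+1}.$$

Every $\ell_i$ vanishes at $z^*$, so $f(z^*)=\min f=0$.

**Lemma 1.** *Let $0\le i\le K$ and let $y$ be orthogonal to $b_i,\dots,b_K$. Then:*

*(a) $f(y)\ge d_i$;*

*(b) $f(y)$ and $\nabla f(y)$ are unchanged if $h$ is replaced by $h_i=\max_{j\le i}\ell_j$;*

*(c) $f(\hat z_i)=d_i$.*

*Proof:* Replacing $h$ by $\ell_i$ in (7) gives (a).

For (b), the minimizer for $h_i$ is $z=y+\sum_{j\le i}\alpha_ja_j$ with convex weights $\alpha_j$. Let $\alpha\le1$ be their total over the block of $i$. For $j\ge i$ in that block,
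$$\ell_j(z)=(\lambda_{k(i)}-\alpha)s_j\le\ell_i(z).$$
In particular, $\ell_i(z)\ge w_i-s_i>0$. For $j$ in a later block, $\ell_j(z)=w_j\le w_i-s_i$. Thus $h(z)=h_i(z)$. Since $h\ge h_i$, the point $z$ is also the minimizer for $h$.

For (c), take $z=\hat z_i+a_i$. The functions $\ell_j$ of earlier blocks vanish at $z$. For $j\le i$ in the block of $i$,
$$\ell_j(z)=w_j-\lambda_{k(i)}(s_j-s_i)-s_i=w_i-s_i.$$
By (b), $f(\hat z_i)\le w_i-s_i+s_i/2=d_i$, and (a) gives equality. ■

Number the gradient calls and the calls to a contracting procedure together as $0,\dots,K-1$, where $K=N+M$. Give the output the number $K$.

**Lemma 2.** *Fix a method, a function $\phi$, numbers $w_0>0$ and $\chi$, and a rule that determines $\lambda_k$ from the order of the calls up to the $k$-th gradient call. Let any auxiliary point delivered after exactly $i$ numbered calls be $\chi\hat z_i$. Then there is a function (7) on which the run has the following properties for every $i$:*

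- *$k(i)$ is the number of gradient calls preceding $i$;*
- *the argument of call $i$, or the output if $i=K$, is orthogonal to $b_i,\dots,b_K$.*

*Proof:* Choose $b_i$ when call $i$, or the output, is made. The index $i$ ends its block exactly when it is a gradient call or the output, so (6) determines the length of $b_i$. Choose its direction orthogonal to $b_0,\dots,b_{i-1}$ and to all points submitted so far, including the current one. These are at most $J+2K+1<2n$ conditions.

It remains to check that each answer can be given before the later vectors are chosen. Before call $i$, the numbers $w_j,s_j$ with $j\le i$ are known. Each $a_j$ with $j\le i$ is a known combination of $b_0,\dots,b_{i-1}$, plus $a_i$ if $k(j)=k(i)$.

Let $y$ be submitted at this stage. However the run continues, $a_i$ will have squared norm $s_i$ and be orthogonal to $y,b_0,\dots,b_{i-1}$. So all scalar products among $y,a_0,\dots,a_i$ are known, and by Lemma 1(b) they determine $f(y)$. At a gradient call, $a_i=b_i$ has just been chosen, so $\nabla f(y)$ is determined too. The auxiliary points involve only vectors already chosen. ■

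## IV. ANALYSIS FOR A CONTRACTING PROCEDURE

For $1\le k\le N$, let $m_k$ be the number of procedure calls made before the $k$-th gradient call, and put $m_0=0$. The order of the calls enters the bounds through

$$S=\sum_{k=0}^Nq^{m_k/2}.$$

**Theorem 3.** *For every method, each of the following holds for some problem with $\phi=0$ and $0<\|x_0-x^*\|\le R$, and some procedure satisfying (4). Here $x$ is the output, and $S$ refers to the run on that problem.*

$$\text{(a)}\quad e(x)\ge\frac{q^M\mathcal LR^2}{2\theta_N^2};\qquad\qquad \text{(b)}\quad e(x)\ge\frac{q^M\mathcal L\|x_0-x^*\|^2}{\big(S+1+\frac12\ln S\big)^2}.$$

*Proof:* Take $c_k=1$ for (a) and $c_k=q^{m_k}$ for (b). Define $\beta_0=0$ and
$$\beta_{k+1}=\sqrt{c_k}+\sqrt{\beta_k^2+c_k},\qquad \Theta=\sqrt{c_N/2}+\sqrt{\beta_N^2+c_N/2}.$$
Put $\lambda_k=\beta_{k+1}/\sqrt{c_k}$ for $k<N$, and $\lambda_N=\Theta/\sqrt{2c_N}$. These numbers exceed 1, and squaring the definitions gives

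$$\beta_{k+1}^2\Big(1-\frac1{\lambda_k}\Big)=\beta_k^2+c_k\lambda_k\quad(k<N),\qquad \Theta^2\Big(1-\frac1{2\lambda_N}\Big)=\beta_N^2+c_N\lambda_N.\tag{8}$$

Apply Lemma 2 with $\chi=1$, and take $x^*=z^*$. If call $i$ is a procedure call, Lemma 1 shows that its input has error at least $d_i$ and its answer has error $d_{i+1}=qd_i$. So (4) holds along the run. On all other histories, let the procedure return $z^*$. The output has error at least $d_K$.

Let $\omega_k=w_0\prod_{j<k}(1-1/\lambda_j)$. At the first index $i$ of block $k$ we have $w_i=q^{m_k}\omega_k$. That block contributes $\lambda_k^2s_i=\lambda_kw_i$ to $\|z^*\|^2$. Multiplying (8) by $\omega_k$ and telescoping yields

$$\|z^*\|^2\le\sum_{k=0}^Nc_k\lambda_k\omega_k=\Theta^2\omega_N\Big(1-\frac1{2\lambda_N}\Big)=\Theta^2q^{-M}d_K.\tag{9}$$

For (a), we have $\beta_k=2t_k$ for $k\ge1$, and $\Theta^2=2\theta_N^2$. The sum in (9) does not depend on the order of the calls, so we can choose $w_0$ to make it $R^2$.

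For (b), choose $w_0$ so small that $\|z^*\|\le R$ for each of the finitely many orders. Let $S_k=\sum_{j\le k}\sqrt{c_j}$. Since $\beta_1=2$ and $\beta_{k+1}\ge\beta_k+\sqrt{c_k}$, we have $\beta_k\ge1+S_{k-1}\ge S_k$ for $k\ge1$. Hence
$$\beta_{k+1}-\beta_k\le\sqrt{c_k}+\frac{c_k}{2\beta_k}\le\sqrt{c_k}+\frac{S_k-S_{k-1}}{2S_k}.$$
Summing over $1\le k\le N$ gives $\Theta\le\beta_{N+1}\le S+1+\frac12\ln S$. Now (9) gives (b). ■

Running OGM and then calling the procedure $M$ times attains (a) exactly when $\phi=0$. For general $\phi$, OptISTA followed by the procedure guarantees $q^ME_N$. This is within the factor $\theta_N^2/(\theta_N^2-1)=1+O(N^{-2})$ of (a).

Part (b) is matched, up to a constant, by the following variant of FISTA.

**Algorithm 1** FISTA with a contracting procedure

1. **set** $t=0$, $x=v=0$
2. **for** each call in the given order **do**
3. &emsp;**if** it is a gradient call **then**
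4. &emsp;&emsp;**set** $t_+=(1+\sqrt{1+4t^2})/2$, $\ y=x+(v-x)/t_+$, $\ z=P_1(y)$
5. &emsp;&emsp;**set** $(t,x,v)=(t_+,\ z,\ v+t_+(z-y))$
6. &emsp;**else** obtain $\bar x$ from $x$ and **set** $(t,x)=(t/\sqrt q,\ \bar x)$
7. **end for** and **return** $x$

**Proposition 4.** *For every problem (1), every procedure satisfying (4), and every order that begins with a gradient call, Algorithm 1 has error at most $2q^M\mathcal L\|x_0-x^*\|^2/S^2$.*

*Proof:* By [1, Lemma 2.3], $z=P_1(y)$ satisfies, for all $u$,
$$\Psi(z)-\Psi(u)\le-\tfrac12\|z-y\|^2-\langle z-y,y-u\rangle.$$
Add this inequality at $u=x$ with weight $t_+^2-t_+=t^2$ and at $u=x^*$ with weight $t_+$. Since $t_+y-(t_+-1)x=v$, the sum says that a gradient call does not increase
$$t^2e(x)+\tfrac12\|v-x^*\|^2.$$
By (4), neither does a procedure call.

Let $m$ count the procedure calls made so far. These calls leave $q^{m/2}t$ unchanged. The first gradient call sets it to 1, and the $k$-th increases it by at least $q^{m_k/2}/2$. At the end, therefore, $t^2\ge q^{-M}S^2/4$, and $e(x)\le\|x^*\|^2/(2t^2)$ gives the claim. ■

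The ratio between this bound and Theorem 3(b) is at most 8, and tends to 2 as $S\to\infty$.

**Corollary 5.** *Consider any method that makes one procedure call after each of its $N$ gradient calls, such as MFISTA-VA with any step sizes. For some problem with $\phi=0$ and $x^*\ne x_0$, and some procedure satisfying (4), its output has*

$$e(x)\ge\frac{(1-q)^2}{36}\,q^N\mathcal L\|x_0-x^*\|^2.$$

*With the same numbers of calls, post-processing guarantees $q^N\mathcal L\|x_0-x^*\|^2/(N+1)^2$ on every problem (1).*

*Proof:* Here $m_k=k-1$ for $k\ge1$, so $S\le1+1/(1-\sqrt q)\le3/(1-q)$. Use $1+\frac12\ln S\le S$ in Theorem 3(b). The last assertion follows from (2). ■

## V. ANALYSIS FOR A PROCEDURE WITH A KNOWN RATE

Give the auxiliary points weights $\nu=(\nu_0,\dots,\nu_{N-1})\ge0$, and put $\nu_N=0$. Starting from $\Lambda_0=0$, define

$$\lambda_k=1+\sqrt{1+2\Lambda_k+\nu_k},\qquad \Lambda_{k+1}=\Lambda_k+\nu_k+\lambda_k\qquad(k<N),$$

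and $\lambda_N=\frac12+\sqrt{\frac14+\Lambda_N}$. With the convention $\Lambda_{N+1}=0$,

$$\lambda_k^2-\lambda_k=\Lambda_k+\Lambda_{k+1}\qquad(0\le k\le N).\tag{10}$$

Write $|\nu|=\sum_k\nu_k$, and set

$$A=\sum_{k=0}^N\lambda_k,\qquad W=A+|\nu|=\lambda_N^2,\qquad C=\frac{A\,\mathcal LR^2}{2(A-1)},$$

$$B(\nu)=\frac{C+\sum_k\nu_k\Delta_k}{W}.\tag{11}$$

In (11) we require $\nu_k=0$ whenever $\Delta_k=\infty$, and omit those terms. At $\nu=0$ we have $\Lambda_k=2t_k^2$ for $1\le k\le N$, so $\lambda_N=\theta_N$ and $B(0)=E_N$.

The next algorithm extends OptISTA [5]. For $k<N$ it uses
$$\tau_k=\sum_{j>k}\lambda_j+\frac{\Lambda_{k+1}}{\lambda_k},\qquad \gamma_k=\frac{\lambda_k\tau_k}A.$$

**Algorithm 2** Merging with weights $\nu$

1. **set** $u_{-1}=y_{-1}=G_{-1}=v_0=0$
2. **for** $k=0$ to $N$ **do**
3. &emsp;**set** $p_k=v_k-(\Lambda_k/\lambda_k)G_{k-1}$
4. &emsp;**set** $y_k=(\Lambda_ky_{k-1}+\nu_k\bar x_k+\lambda_kp_k)/(\Lambda_k+\nu_k+\lambda_k)$
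5. &emsp;**if** $k=N$ **then return** $y_N$
6. &emsp;**set** $u_k=\operatorname{prox}_{\phi,1/\gamma_k}(u_{k-1}-\gamma_k\nabla f(y_k))$
7. &emsp;**set** $G_k=(u_{k-1}-u_k)/\gamma_k$, $\ v_{k+1}=v_k-\lambda_kG_k$
8. **end for**

**Lemma 6.** *For every problem (1) with $\|x_0-x^*\|\le R$ and arbitrary auxiliary points, Algorithm 2 satisfies*
$$We(y_N)\le C+\sum_k\nu_ke(\bar x_k).$$

The proof is in the Appendix. We also need some estimates on the coefficients.

**Lemma 7.** *For every $\nu\ge0$ we have $\lambda_k\ge k+2$ for $k<N$, $\ \lambda_N\ge\theta_N\ge(N+3)/2$, and*

$$0\le A-\theta_N^2\le2(\theta_N-1/\theta_N)\sqrt{|\nu|}.\tag{12}$$

*Proof:* All the $\lambda_k$ are nondecreasing in $\nu$. Mark values at $\nu=0$ by a superscript 0. Induction gives $\Lambda_k^0\ge k(k+3)/2$ for $k\le N$ and $\lambda_k^0\ge k+2$ for $k<N$. Consequently,
$$\theta_N-\tfrac12=\sqrt{\tfrac14+\Lambda_N^0}\ge\max\Big\{\frac{N+2}2,\frac{N+1}{\sqrt2}\Big\}.$$

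Let $\sigma=\sqrt{2|\nu|}$. We show by induction that $\lambda_k\le\lambda_k^0+\sigma$. The bounds for $j<k$ give $\Lambda_k+\nu_k\le\Lambda_k^0+k\sigma+\sigma^2/2$. For $k<N$ this yields
$$(\lambda_k-1)^2\le(\lambda_k^0-1)^2+2k\sigma+\sigma^2\le(\lambda_k^0-1+\sigma)^2.$$
For $k=N$ it yields
$$(\lambda_N-\tfrac12)^2\le(\theta_N-\tfrac12)^2+N\sigma+\tfrac12\sigma^2\le(\theta_N-\tfrac12+\sigma)^2.$$
Thus $A-\theta_N^2\le(N+1)\sigma\le2(\theta_N-\frac12)\sqrt{|\nu|}$, and $\theta_N\ge2$ gives (12). ■

**Theorem 8.** *The minimax error over problems (1) with $\|x_0-x^*\|\le R$ and procedures satisfying (5) is exactly*

$$E=\min\Big\{\Delta_N,\ \min_{\nu\ge0}B(\nu)\Big\}.$$

*It is attained by returning $\bar x_N$ or by Algorithm 2.*

*Proof:* Lemma 6 gives the upper bound once the minimum is known to exist. We construct an instance for each $\nu$, and then show that the instance of a minimizing $\nu$ respects (5).

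*The instance.* Use (7) with $K=N$, blocks of size one, and the $\lambda_k$ of this section. Let $\chi=1-1/A$, and choose $w_0$ so that $x^*=\chi z^*$ has norm $R$. Take
$$\phi(x)=R\max\{0,\|x\|-R\}.$$
The vector $z^*-x^*=\sum_k(\lambda_k/A)b_k$ is a convex combination of the $b_k$. So $z^*$ is the minimizer in (7) for $y=x^*$, and
$$f(x^*)=\frac{\|z^*\|^2}{2A^2},\qquad -\nabla f(x^*)=\frac{x^*}{A-1}\in\partial\phi(x^*).$$
Thus $x^*$ minimizes $\Psi$. Put $\varepsilon_k=d_k-f(x^*)$.

Let $\bar x_k=\chi\hat z_k$, which has norm at most $R$. By Lemma 7,
$$w_{k+1}\ge w_{N+1}\ge\frac{w_0}{2N+2}\ge\frac{w_0}A.$$
At $z=\bar x_k+b_k$ we therefore have $\ell_j(z)=w_j/A\le w_{k+1}=\ell_k(z)$ for $j<k$. Lemma 1(a) and (b) give $f(\bar x_k)=d_k$, so $e(\bar x_k)=\varepsilon_k$. By Lemma 2, every method has error at least $\varepsilon_N$ for some choice of the directions $b_k$.

*An identity.* We have $d_{k-1}-d_k=(s_{k-1}+s_k)/2$ and $d_k=(\lambda_k-\frac12)s_k$. Summation by parts and (10) give
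$$Wd_N-\sum_k\nu_kd_k=\sum_k\Big(\lambda_kd_k-\frac{\Lambda_k+\Lambda_{k+1}}2s_k\Big)=\frac12\sum_k\lambda_k^2s_k=\frac12\|z^*\|^2.$$
Subtracting $Af(x^*)$, we obtain

$$W\varepsilon_N=C+\sum_k\nu_k\varepsilon_k.\tag{13}$$

Now use this instance against Algorithm 2 with any other weights $\nu'\ge0$. Lemma 6 gives
$$C(\nu')+\sum_k\nu_k'\,\varepsilon_k(\nu)-W(\nu')\,\varepsilon_N(\nu)\ge0,$$
with equality at $\nu'=\nu$ by (13). If $\nu_0,\dots,\nu_{N-1}>0$, the derivatives in $\nu'$ vanish there, so

$$\varepsilon_k=\varepsilon_N\,\partial_kW-\partial_kC\qquad(k<N).\tag{14}$$

By continuity, (14) holds for every $\nu\ge0$.

*Choice of the weights.* If $\Delta'=\min_{k<N}\Delta_k$ is infinite, only $\nu=0$ is allowed in (11). Otherwise (12) gives $\liminf B\ge\Delta'$ as $|\nu|\to\infty$. A single large weight on an index attaining $\Delta'$ gives $B=\Delta'+(C-A\Delta')/W<\Delta'$, because $C$ is bounded and $A\to\infty$. So $B$ has a minimizer $\nu$.

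At this minimizer, for $k<N$ with $\Delta_k$ finite, (14) gives

$$0\le W\partial_kB=\Delta_k-\varepsilon_k-(B-\varepsilon_N)\,\partial_kW,\tag{15}$$

with equality if $\nu_k>0$. Multiply by $\nu_k$, sum, and use (11) and (13):
$$(B-\varepsilon_N)\Big(W-\sum_k\nu_k\partial_kW\Big)=0.$$
The function $W(\nu)$ is concave, since it is a composition of nondecreasing concave functions. The second factor is therefore at least $W(0)>0$. Hence $\varepsilon_N=B$, and (15) gives $\varepsilon_k\le\Delta_k$ for $k<N$.

Finally, multiply $\Psi$ by $\min\{1,\Delta_N/B\}$. The instance then satisfies all of (5), and forces error at least $E$. ■

Without merging, one obtains $\min\{E_N,\Delta\}$, where $\Delta=\min_k\Delta_k$. The next result shows how little can be added to this.

**Corollary 9.** *The error $E$ of Theorem 8 has the following properties.*

*(a) Reciprocal errors at most add:*
$$\frac1E\le\frac1\Delta+\frac1{E_N}.$$
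*In particular, $E\ge\frac12\min\{E_N,\Delta\}$.*

*(b) If all $\Delta_k$ equal $\Delta<\infty$, then*
$$\frac1E\ge\frac1\Delta+\frac{2N+1}{2N+2}\cdot\frac{N^2}{\mathcal LR^2}.$$
*So for $\Delta=E_N$, the ratio $E/E_N$ tends to $\frac12$ as $N\to\infty$.*

*(c) For every sequence of bounds,*
$$E\ge\min\Big\{E_N,\ \Delta_N,\ \min_{k<N}\frac{k+1}{N+3}\Delta_k\Big\}.$$
*In particular, if $(k+1)\Delta_k$ is nonincreasing, then $E\ge\frac{N+1}{N+3}\min\{E_N,\Delta\}$.*

*Proof:* Write $\theta=\theta_N$.

(a) We may assume $\Delta<\infty$. Let $\kappa=(\theta^2-1)A/(A-1)$, so that $C=\kappa E_N$ and $\kappa\le\theta^2$. By (12),
$$A-\kappa=\kappa\,\frac{A-\theta^2}{\theta^2-1}\le2\sqrt{\kappa|\nu|}.$$
The Cauchy–Schwarz inequality now gives
$$(C+|\nu|\Delta)\Big(\frac1{E_N}+\frac1\Delta\Big)\ge\big(\sqrt\kappa+\sqrt{|\nu|}\big)^2\ge W.$$
This bounds $1/B(\nu)$ as required, and $1/\Delta_N\le1/\Delta$.

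(b) Let only $\nu_0$ be nonzero. The recursion gives $\sqrt{\Lambda_1}\ge\sqrt{\nu_0}+\frac12$ and $\sqrt W\ge\sqrt{\Lambda_N}+\frac12$. It also gives $\sqrt{\Lambda_{k+1}}\ge\sqrt{\Lambda_k}+1/\sqrt2$ for $1\le k<N$. Since $A\ge2N+2$, we have $C\le C'=R^2(N+1)/(2N+1)$. Therefore
$$B\le\frac{C'+\nu_0\Delta}{(\sqrt{\nu_0}+N/\sqrt2)^2}.$$
Take $\sqrt{\nu_0}=\sqrt2\,C'/(N\Delta)$.

(c) In the instance for $\nu=0$ we have $f(x^*)=E_N/(\theta^2-1)$. Hence, by Lemma 7,
$$E_N=w_N\Big(1-\frac1{2\theta}\Big)\Big(1-\frac1{\theta^2}\Big)\ge w_N\Big(1-\frac1\theta\Big)\ge\frac{N+1}{N+3}\,w_N.$$
The same lemma gives $w_N\ge\frac{k+1}{N+1}w_k$. So $\varepsilon_k\le w_k\le\frac{N+3}{k+1}E_N$. Multiply $\Psi$ by the claimed lower bound divided by $E_N$. This factor is at most 1, and the resulting instance satisfies (5). ■

## VI. DISCUSSION

Table I collects the results.

**Table I: Best worst-case error with $N$ gradient calls**

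| Auxiliary points | Error |
|---|---|
| None [5] | $E_N$ |
| $M$ contractions, any order, $\phi=0$ | $q^M\mathcal LR^2/(2\theta_N^2)$ |
| $M$ contractions, any order, general $\phi$ | $(1-O(N^{-2}))\,q^ME_N$ |
| One contraction after each gradient call, $q$ fixed | of order $q^N\mathcal LR^2$ |
| Known rate | $E$, between $\frac12\min\{E_N,\Delta\}$ and $\min\{E_N,\Delta\}$ |

The form of (3) suggests that progress made by the procedure multiplies the accelerated rate. Section IV shows why it cannot do so for a contraction applied at every iteration. A gradient call adds a roughly fixed amount to the inverse square root of the error bound, whereas a contraction multiplies that quantity. Each contraction therefore amplifies only the gradient calls made before it.

Corollary 9(c) shows how good an auxiliary point must be to matter. A single point received at iteration $k$ leaves the minimax error unchanged unless its guarantee is below $\frac{N+3}{k+1}E_N$, which has order $\mathcal LR^2/(kN)$. For $k$ much smaller than $N$, improving on the current bound of order $\mathcal LR^2/k^2$ is far from enough.

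These statements do not contradict (3) or the experiments in [6]. They are worst-case statements over both the problem and the procedure. A particular procedure may offer more than its guarantee expresses, and the functions (7) are not least-squares terms arising from MRI. We have not treated randomized methods, and we have not closed the constant-factor gap between Theorem 3(b) and Proposition 4. Unlike MFISTA-VA, the optimally weighted Algorithm 2 needs $N$, $R$ and the $\Delta_k$ in advance.

## VII. SUMMARY

We bounded what deterministic first-order methods can gain, in high dimension, from auxiliary points that carry only a guarantee on their cost. With a contracting procedure, post-processing is exactly optimal for smooth problems and asymptotically optimal for composite ones. For a fixed contraction factor, alternating the calls loses the factor $1/N^2$. With a procedure of known rate, the exact minimax error is given by Theorem 8, and merging gains at most a factor 2.

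## APPENDIX

We prove Lemma 6. As in [5, 13], the inequalities for a smooth method are reused with each gradient replaced by a gradient plus a subgradient.

Let $g_k=\nabla f(y_k)$ for $0\le k\le N$. For $k<N$, Step 6 gives $\xi_k:=G_k-g_k\in\partial\phi(u_k)$. For the analysis only, put $\xi_N=\xi_{N-1}$ and $G_N=g_N+\xi_N$. Define
$$\mu=\frac{x^*}{A-1},\qquad D_k=A\mu+\sum_{j\le k}\lambda_jG_j,$$
$$r_k=G_k+\mu\quad(k<N),\qquad r_N=G_N+\mu-D_N/\lambda_N.$$
Then $\sum_k\lambda_kr_k=0$.

*The smooth term.* For every $x$, convexity and smoothness give
$$f(y_k)-f(x)\le\langle g_k,y_k-x\rangle-\tfrac12\|g_k-\nabla f(x)\|^2.$$
Use this at $x=y_{k-1}$, $\bar x_k$ and $x^*$, with weights $\Lambda_k$, $\nu_k$ and $\lambda_k$, and sum over $k$. By Step 4, the scalar products add up to $\sum_k\lambda_k\langle g_k,p_k-x^*\rangle$.

Drop the squares belonging to $\bar x_k$. Bound the other two squares by $-\frac12\|a\|^2\le\frac12\|b\|^2-\langle a,b\rangle$, with $b=G_k-G_{k-1}$ and $b=r_k$ respectively. The terms containing $\nabla f(x^*)$ cancel, leaving

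$$Wf(y_N)-Af(x^*)-\sum_k\nu_kf(\bar x_k)\le\sum_k\langle g_k,H_k\rangle+T,\tag{16}$$

where
$$T=\tfrac12\sum_k\Lambda_k\|G_k-G_{k-1}\|^2+\tfrac12\sum_k\lambda_k\|r_k\|^2,$$
$$H_k=\lambda_k(p_k-x^*-r_k)-\Lambda_k(G_k-G_{k-1})+\Lambda_{k+1}(G_{k+1}-G_k).$$
The last term is absent for $k=N$. Step 3 and (10) reduce these vectors to
$$H_k=-\lambda_kD_k+\Lambda_{k+1}G_{k+1}\quad(k<N),\qquad H_N=-(\lambda_N-1)D_N.$$
In particular, $H_{N-1}+H_N=-(\lambda_{N-1}+\lambda_N-1)D_{N-1}$.

*The nonsmooth term.* By (10), $\tau_0=A-1$ and the $\tau_k$ are decreasing. Thus $\rho_k=A/\tau_k=\lambda_k/\gamma_k$ is increasing. Put $\rho_{-1}=0$, $\tilde u_{-1}=x^*$, and $\tilde u_j=u_j$ for $j\ge0$. For $k<N$,
$$-D_k=\sum_{j=0}^k\rho_j(\tilde u_j-\tilde u_{j-1})=\sum_{j=0}^k(\rho_j-\rho_{j-1})(u_k-\tilde u_{j-1}).$$
Let $\pi_j=\phi(\tilde u_j)-\phi(\tilde u_{j-1})$. The subgradient inequality gives
$$\langle\xi_k,-D_k\rangle\ge\sum_{j\le k}\rho_j\pi_j\quad(k<N),\qquad \langle\xi_k,G_{k+1}\rangle\ge-\frac{\rho_{k+1}}{\lambda_{k+1}}\pi_{k+1}\quad(k<N-1).$$
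Insert these into $\sum_k\langle\xi_k,H_k\rangle$, using $\xi_N=\xi_{N-1}$. By (10), the total coefficient of $\pi_j$ is
$$\rho_j\Big(\sum_{k=j}^N\lambda_k-1-\frac{\Lambda_j}{\lambda_j}\Big)=\rho_j\tau_j=A.$$
So the sum is at least $A(\phi(u_{N-1})-\phi(x^*))$.

Also, $\sum_k\lambda_kp_k=-\sum_{j<N}\lambda_j\tau_jG_j=Au_{N-1}$. Telescoping Step 4 therefore gives $Wy_N=Au_{N-1}+\sum_k\nu_k\bar x_k$. By convexity,

$$W\phi(y_N)-A\phi(x^*)-\sum_k\nu_k\phi(\bar x_k)\le\sum_k\langle\xi_k,H_k\rangle.\tag{17}$$

*The sum.* Adding (16) and (17), we get
$$We(y_N)-\sum_k\nu_ke(\bar x_k)\le\sum_k\langle G_k,H_k\rangle+T.$$
The right-hand side is the sum of the following three expressions:
$$-\sum_k\lambda_k\langle G_k,D_k\rangle=\tfrac12A^2\|\mu\|^2-\tfrac12\|D_N\|^2-\tfrac12\sum_k\lambda_k^2\|G_k\|^2,$$
$$\sum_{k<N}\Lambda_{k+1}\langle G_k,G_{k+1}\rangle+\tfrac12\sum_k\Lambda_k\|G_k-G_{k-1}\|^2=\tfrac12\sum_k(\lambda_k^2-\lambda_k)\|G_k\|^2,$$
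$$\langle G_N,D_N\rangle+\tfrac12\sum_k\lambda_k\|r_k\|^2=\tfrac12\sum_k\lambda_k\|G_k\|^2-\tfrac12A\|\mu\|^2+\frac{\|D_N\|^2}{2\lambda_N}.$$
Their total is
$$\frac{A\|x^*\|^2}{2(A-1)}-\frac12\Big(1-\frac1{\lambda_N}\Big)\|D_N\|^2\le C.\qquad■$$
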